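\documentclass[12pt]{amsart}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\home}[1]{\langle #1\rangle}

\begin{document}

\parskip=.075in

\title[Hierarchies of Unlikely Events]{Infinite Dynamic Games Force Every Countable Hierarchy of Unlikely Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lexicographic models with infinitely many levels have been proposed as a foundation for off-equilibrium beliefs in infinite dynamic games. We ask which hierarchies of levels are required by games with chance moves, finite action sets and finite information sets. Every system of relative probabilities on a countable set is forced, in all sequential equilibria, on a sequence of unused moves of some two-player zero-sum game with a unique Nash equilibrium. The game can be a finite-state stochastic game with private signals and rational data, and the sequence computable, exactly when the system is computable. There is a finite-state game in which no sequential equilibrium is supported by lexicographic probabilities on the opponent's strategies, of any ordinal length, or by the generalized model of Cruz Sanchez. This failure also occurs on an open set of non-zero-sum payoffs. With two players, trembles that are rational powers of $\varepsilon$ always suffice. With three, every countable ordered abelian group of exponents is needed in some game, and real powers can fail even in a finite-state game.
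\end{abstract}

\maketitle

\newpage

\section{Introduction}

In a finite game, the reasoning of a surprised player has a simple structure. She ranks the possible deviations on finitely many levels, each infinitely more likely than the next, and she has a probability on each level. This is the lexicographic model of Blume, Brandenburger and Dekel \cite{BBDa,BBDb}. It asks no more of her than trembles that are integer powers of a small number, and such trembles generate every sequential equilibrium \cite{KW,Streufert}. For games with an infinite horizon one expects to need more levels. Halpern \cite{Halpern} studies well-ordered hierarchies of any length. Cruz Sanchez \cite{CS}, with infinite dynamic games as an intended application, proposes a Generalized Subjective Lexicographic Expected Utility (GSLEU) model in which the levels may be uncountable and densely ordered, and each has a ``top event'' carrying its probability. Does equilibrium analysis ever need so much generality? Is so much generality enough?

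We answer the first question positively and the second negatively. In both cases the issue is existence: we look for beliefs that a player must hold in \emph{every} sequential equilibrium of a game. Beliefs are about the opponent's strategy. Chance moves have known probabilities and are independent of that strategy.

A small zero-sum game shows what can happen. Chance draws $n\in\N=\{0,1,\dots\}$ with probability proportional to $16^{-n}$, and a fair coin sets the type of a sender at $n$ or $n+1$. The sender knows only his type and may enter. If he does, a receiver learns $n$ and is offered one of two bets against him, selected at random. The first bet wins $2$ if the type is $n$, the second wins $1/3$ if the type is $n+1$, and each loses $1$ otherwise. Without a bet, payoffs are zero. In the unique Nash equilibrium no type enters and every bet is refused. To refuse both bets, the receiver must consider entry by type $n+1$ between two and three times as likely as entry by type $n$. All these entries then lie on one level, and no probability on that level can have such ratios. So the game has no equilibrium in lexicographic probabilities of any length, and none in GSLEU beliefs.

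Our main result, Theorem \ref{main}, is that any pattern whatever can be forced in this way. Arrange a countable set on levels, order the levels linearly, and fix positive weights within each level. There is a two-player zero-sum game with a unique Nash equilibrium in which every sequential equilibrium assigns exactly these levels and relative weights to a sequence of unused moves. The phenomenon does not depend on putting infinitely much data into the rules. The patterns that stochastic games with finitely many states, actions and signals and with rational data force on computable sequences of moves are exactly the computable ones. Thus one finite table of transitions and payoffs can require densely ordered levels, and any computable ordinal can be required as well.

Theorem \ref{robust} shows that the ordinal part of this conclusion is robust. Any decidable ranking into levels, together with the failure of the lexicographic models, can be forced on an open set of payoffs of a finite-state game. In the other direction, Theorem \ref{existence} shows that existence is restored with two players once top events are given up. The conditional probabilities that then arise can always be generated by trembles with rational exponents.

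With a third player, a belief must also compare one deviation with two independent ones, so levels can be added. Theorem \ref{groups} shows that every countable ordered abelian group of levels is then needed in some game, and in a finite-state game if the group is computable. In particular, there is a finite-state game none of whose sequential equilibria comes from trembles $w\varepsilon^{k}$, even with real exponents $k$.

The proofs rest on the fact that a refused bet is an inequality between the likelihoods of two deviations. We place bets along the computations of a counter machine, so that these inequalities multiply to the ones we want. The difficulty is to exclude all other equilibria, in which deviations really occur or bets are accepted. In the zero-sum case we do so by making the machine count very high before it imposes each new inequality. Chance then gives that inequality too little weight to affect the incentives created by the earlier ones.

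\subsection{Related Literature}

Our hierarchies are the conditional probabilities of R\'enyi \cite{Renyi} and Myerson \cite{Myerson}, and our odds are the relative probabilities of Kohlberg and Reny \cite{KR}. Theorem \ref{existence} is a direct extension of facts known for finite games \cite{Battigalli,Dilme,KR,KW,Streufert}, combined with an existence result that goes back to Fudenberg and Levine \cite{FL}. We include it as the benchmark for Theorems \ref{main}--\ref{groups}, which are the contribution.

The closest earlier results compare models of belief. Spohn \cite{Spohn} shows that countably additive conditional probabilities on a $\sigma$-algebra are lexicographic and well-ordered. Halpern \cite[Examples 3.3 and 3.4]{Halpern} gives finitely additive ones that are not, the first of which he credits to Stalnaker. These examples involve no game, and leave open whether equilibrium can do without such beliefs. Systems that condition only on information sets \cite{BS} are not subject to our nonexistence result. The existence problems studied in \cite{GMP,MR} have a different source, namely infinite sets of actions or signals.

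The opening example borrows its information structure from Rubinstein's electronic mail game \cite{Rubinstein}. Its weights, which cannot be normalized, recall the two-envelope problem \cite{Nalebuff} and infinite type spaces without a common prior \cite{Feinberg}. Ummels and Wojtczak \cite{UW} encode counter machines in stochastic games to prove that questions about Nash equilibrium payoffs are undecidable. In our zero-sum games equilibrium play is trivial, and the computation appears only in the beliefs.

Section \ref{setting} sets up games and beliefs. Section \ref{results} states the results and gives the main construction, and Section \ref{conclusion} concludes. The remaining proofs are in the two appendices.

\section{Setting and Definitions}\label{setting}

A \emph{game} is an extensive form with finitely many players, perfect recall, finitely many actions at each node, finite information sets, and chance moves with known positive probabilities. The horizon may be infinite. Payoffs are bounded, and the expected payoff from any node onward is continuous in the behavior profile, in the product topology.

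An assessment $(\sigma,\mu)$ consists of a behavior profile and a belief at each information set. It is \emph{consistent} if it is the pointwise limit of a sequence of completely mixed profiles and their Bayesian beliefs. We say that the sequence \emph{justifies} it. A \emph{sequential equilibrium} is a consistent assessment in which each player's continuation strategy is optimal at each of his information sets \cite{KW}.

\begin{definition}[finite-state game]
A finite-state game has finite sets of states, actions and signals, and a known initial state. At each date the players choose actions. The next state and their private signals are then drawn with rational probabilities that depend only on the current state and actions. A player's available actions depend only on his latest signal, and he remembers his signals and actions. Some states are terminal and carry rational payoffs. For some $L$ and $p>0$, the game ends within $L$ dates with probability at least $p$, from any state and under any behavior.
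\end{definition}

Payoffs are discounted by a rational factor $\delta\in(0,1]$, which is arbitrary and fixed throughout.

\begin{definition}[odds]
A system of odds on a set $X$ is a function $\rho:X\times X\to[0,\infty]$ such that $\rho(x,x)=1$ and
\[
\rho(x,z)=\rho(x,y)\rho(y,z)
\]
whenever the two factors are not $0$ and $\infty$. We write $x\gg y$ if $\rho(x,y)=\infty$, and $x\approx y$ if $0<\rho(x,y)<\infty$. The classes of $\approx$ are the \emph{levels}. Odds on $\N$ are \emph{computable} if an algorithm approximates $\rho(i,j)/(1+\rho(i,j))\in[0,1]$ to any requested precision, given $i$ and $j$.
\end{definition}

It follows that $\rho(y,x)=1/\rho(x,y)$ and that $\gg$ orders the levels linearly. Conversely, any linearly ordered partition of $X$, with positive weights within each cell, defines a system of odds.

A \emph{move} $x=(I,a)$ of player $i$ is an action $a$ at one of his information sets $I$. Let $S_i$ be his set of pure strategies. We write $[I]$ for the set of those that make all his moves leading to $I$, and $[x]$ for those that also choose $a$ at $I$. For a node $z$, the set $[z]_i$ consists of the strategies that make all his moves on the path to $z$. We call these sets \emph{basic events}. There are countably many, and $S_i$ is one of them.

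\begin{definition}[hierarchy]
Let $\Sigma$ be an algebra on $S_i$. Let $\mathcal C\subseteq\Sigma\setminus\{\emptyset\}$ contain the basic events and be closed under finite unions. A hierarchy is a family $(P_A)_{A\in\mathcal C}$ of finitely additive probabilities on $\Sigma$ with $P_A(A)=1$ and
\[
P_A(C)=P_B(C)P_A(B)\qquad\text{for } C\subseteq B\subseteq A,\quad A,B\in\mathcal C,\ C\in\Sigma.
\]
Its odds are $\rho_P(A,B)=P_{A\cup B}(A)/P_{A\cup B}(B)$. It is \emph{bounded} if, for every $A\in\mathcal C$,
\[
\sup\{\rho_P(B,A):B\approx A\}<\infty .
\]
\end{definition}

The chain rule makes $\rho_P$ a system of odds on $\mathcal C$. Theorems 1 and 2 of \cite{CS} derive a hierarchy from preferences before top events are introduced. We do not require its probabilities to be convex-valued, as they are there. Each of the following models yields only bounded hierarchies.

\begin{enumerate}
\item \emph{Lexicographic probability systems.} Here $(\nu_\xi)$ is a sequence of finitely additive probabilities of any ordinal length, and $P_A=\nu_\xi(\cdot\mid A)$ for the first $\xi$ with $\nu_\xi(A)>0$. If $B\approx A$, then $\rho_P(B,A)\le 1/\nu_\xi(A)$.
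\item \emph{GSLEU beliefs.} Each level has a top event $E$ such that $P_A=P_E(\cdot\mid A)$ for every $A$ on the level \cite{CS}. If $B\approx A$, then $\rho_P(B,A)\le1/P_E(A)$.
\item \emph{Countably additive hierarchies with $\mathcal C$ closed under countable unions.} If $B_n\approx A$ and $\rho_P(B_n,A)\to\infty$, then every $B_n$ is null conditional on $\bigcup_nB_n$, which is impossible.
\end{enumerate}

Nothing changes if these models are placed on a larger state space that determines player $i$'s strategy, since restriction to events about $S_i$ preserves boundedness.

\begin{definition}[equilibrium hierarchy]
In a two-player game, let $P^i$ be a hierarchy on $S_i$, describing the opponent's view of player $i$. The pair $(P^1,P^2)$ \emph{induces} the following assessment. A move $x=(I,a)$ of player $i$ has probability $\sigma(x)=P^i_{[I]}([x])$. At an information set $J$ of his opponent,
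\[
\mu(z)\ \text{ is proportional to }\ \pi(z)\,P^i_{A}([z]_i),\qquad A=\bigcup_{z'\in J}[z']_i,
\]
where $\pi(z)$ is the product of the chance probabilities on the path to $z$. If this assessment is a sequential equilibrium, $P^1$ and $P^2$ are \emph{equilibrium hierarchies}.
\end{definition}

\section{Results}\label{results}

The first result says that unrestricted hierarchies are enough for two players. Its proof is in Appendix \ref{appA}.

\begin{theorem}\label{existence}
Every game has a sequential equilibrium. For an assessment of a two-player game, the following are equivalent.
\begin{enumerate}
\item[(a)] It is consistent.
\item[(b)] It is induced by a pair of hierarchies.
\item[(c)] It is the limit, as $\varepsilon\to0$, of the assessments in which each move $x$ has probability proportional to $w(x)\varepsilon^{k(x)}$, for some $w(x)>0$ and rational $k(x)\ge0$.
\end{enumerate}
The hierarchies in \textup{(b)} can be indexed by all nonempty subsets of $S_i$.
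\end{theorem}

Let $\rho$ be a system of odds on $\N$. A two-player game \emph{forces} $\rho$ on the moves $x_0,x_1,\dots$ of a player if every equilibrium hierarchy $P$ on his strategies satisfies
\[
\rho_P([x_i],[x_j])=\rho(i,j)\qquad\text{for all } i,j .
\]
Equilibrium hierarchies exist by Theorem \ref{existence}, so this is never vacuous.

\begin{theorem}[Universality]\label{main}
Let $\rho$ be a system of odds on $\N$.
\begin{enumerate}
\item[(a)] There is a two-player zero-sum game that has a unique Nash equilibrium in behavior strategies and forces $\rho$ on a sequence of moves. The equilibrium is pure and uses none of these moves.
\item[(b)] If $\rho$ is computable, the game can be chosen finite-state and the sequence of moves computable.
\item[(c)] Conversely, if a two-player finite-state game forces $\rho$ on a computable sequence of moves, then $\rho$ is computable.
\end{enumerate}
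\end{theorem}

In the games of (a) and (b), every sequence $\sigma^n$ that justifies a sequential equilibrium satisfies $\sigma^n(x_i)/\sigma^n(x_j)\to\rho(i,j)$. This follows from the proof of Theorem \ref{existence}, where the limit may be taken along any free ultrafilter.

We now describe these games.

\begin{definition}[counter graph]
A counter graph is given by a finite set $Q$ of control states, a number $d$ of counters, and a finite set $R$ of rules. Its vertices are the elements of $Q\times\N^d$. A rule $r$ specifies $q,q'\in Q$, vectors $\alpha,\beta\in\{0,1\}^d$, a set $F\subseteq\{1,\dots,d\}$, and a rational \emph{gain} $g>0$. For each $n\in\N^d$ that vanishes on $F$, it contributes an edge $e=(r,n)$ with gain $g_e=g$, from the \emph{tail} $e^-=(q,n+\alpha)$ to the \emph{head} $e^+=(q',n+\beta)$.
\end{definition}

Paths may repeat vertices, and the gain of a path is the product of the gains of its edges. We put $\|n\|=\max_jn_j$, and let $V_N$ be the set of vertices whose counters are all at most $N$. Isolated vertices are ignored.

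Incrementing a counter, decrementing it, and testing it for zero can all be written as rules. Every computable function is computed by a deterministic program made of these instructions \cite{Minsky}. We always give a program one extra counter, which each of its rules increments. Then no closed path lies within the program, even among vertices that no proper run reaches.

The \emph{betting game} of a counter graph is played by a sender and a receiver. Chance draws a rule $r$ uniformly. It sets $n_j=0$ for $j\in F$ and draws the other $n_j$ independently, with $\Pr(n_j=k)=\frac{15}{16}16^{-k}$. A fair coin selects the tail or the head of $e=(r,n)$. The sender learns only the selected vertex, and chooses $\In$ or $\Out$. After $\In$ the receiver, who knows $e$ but not the coin, bets or passes. If she bets, she wins $g_e$ from the sender at the tail and loses $1$ to him at the head. Otherwise payoffs are zero.

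This is a finite-state game under the following timing. At date $0$ the rule and the coin are drawn. The receiver is told the rule, and the sender is told the control state of his vertex. Each counter $j$ has a clock that rings at date $n_j+1$: at once if $j\in F$, and otherwise with hazard rate $15/16$. The receiver hears it immediately. The sender hears it with delay $\alpha_j$ at the tail and $\beta_j$ at the head, and he moves when he has heard all the clocks. After $\In$ the receiver moves at date $\|n\|+3$. Payoffs are always made at date $\|n\|+4$. The state records the rule, the coin, the actions taken, and the time since each ring, capped at $3$.

The sender's information sets are thus the vertices. The receiver's are the edges, each with two nodes of equal chance probability. We write $\rho_P(v,v')$ for the odds of $\In$ at $v$ against $\In$ at $v'$.

\begin{lemma}\label{unique}
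Suppose that a counter graph has the following properties, the last two for all $N\ge3$.
\begin{enumerate}
\item[(i)] From every vertex there are paths of arbitrarily large gain.
\item[(ii)] Every path in $V_N$ has gain at most $N8^N$.
\item[(iii)] Every nonempty closed path in $V_N$ has gain at most $1-1/N$.
\end{enumerate}
Then in the unique Nash equilibrium of the betting game the sender always chooses $\Out$ and the receiver always passes. Every equilibrium hierarchy $P$ on the sender's strategies satisfies
\begin{equation}\label{edge}
\rho_P(e^+,e^-)\ge g_e\qquad\text{for every edge } e .
\end{equation}
\end{lemma}

\begin{proof}
Let $s_v$ be the probability of $\In$ at $v$, and $y_e$ the probability of a bet at $e$. The sender's expected payoff is
\[
U(s,y)=\sum_e m_e\,y_e\,(s_{e^+}-g_es_{e^-}),
\]
where $0<m_e\le16^{-\|n\|}$ for $e=(r,n)$. Each player can make the payoff zero. So the value is zero, $(s,y)=(0,0)$ is an equilibrium, and in any equilibrium each strategy guarantees zero.

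If $s$ guarantees zero, then $s_{e^+}\ge g_es_{e^-}$ for every $e$. Since $s\le1$, property (i) gives $s=0$.

Suppose that $y$ guarantees zero. By homogeneity, $U(p,y)\le0$ for every finitely supported $p\ge0$. Fix an edge $f$, and take $N\ge3$ with both endpoints of $f$ in $V_N$. Let $p_v$ be the supremum of the gains of the paths in $V_N$ from $f^+$ to $v$. The empty path has gain $1$, and $p_v=0$ if there is no path. By (ii) and (iii),
\[
0\le p_v\le N8^N,\qquad p_{f^+}-g_fp_{f^-}\ge 1/N .
\]
Also $p_{e^+}\ge g_ep_{e^-}$ for every edge $e$ except possibly those that leave $V_N$. An edge $(r,n)$ that leaves $V_N$ has $\|n\|=N$, and there are at most $|R|(N+1)^d$ such edges. With $\bar g$ the largest gain of a rule,
\[
0\ge U(p,y)\ge\frac{m_fy_f}{N}-|R|(N+1)^d\,16^{-N}\,\bar g\,N8^N .
\]
Multiplying by $N$ and letting $N\to\infty$ gives $y_f=0$.

A sequential equilibrium is a Nash equilibrium, so the receiver passes at every edge $e$. This is optimal only if her belief in the head is at least $g_e$ times her belief in the tail. The ratio of these beliefs is $\rho_P(e^+,e^-)$.
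\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We begin with (b). Since $\rho$ is computable, we can computably list all the quadruples $(i_k,j_k,a_k,b_k)\in\N^4$, $k\in\N$, for which
\[
q_k:=2^{a_k}3^{-b_k}<\rho(j_k,i_k).
\]
Put $D_k=\prod_{l\le k}2^{a_l}3^{b_l}$. Fix a control state called home, and let $\home{i}$ be the vertex with that control state and counters $(i,0,\dots,0)$. The graph has four further blocks of control states.
\begin{enumerate}
\item \emph{Guess.} From $\home{i}$ one enters a loop that increments the second counter. The loop can be left for the program at any value $k$.
\item \emph{Program.} On input $(i,k)$ the program stops in a dead-end state if $i\ne i_k$. Otherwise it finishes with $j_k,a_k,b_k,D_k$ in the first four counters.
\item \emph{Release.} Counters $2,\dots,d$ are emptied in turn, and control returns home. Each decrement of the second counter in this block has gain $2$, and each decrement of the third has gain $1/3$.
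\item \emph{Ray.} From every other control state, including the dead end, one can move to a ray state without changing the counters. Its only rule increments the first counter and has gain $2$.
\end{enumerate}
All other gains are $1$. For each $k$ the first three blocks give a path from $\home{i_k}$ to $\home{j_k}$ with gain $q_k$, which we call trip $k$. If trip $k$ lies in $V_N$, then $D_k\le N$.

We check the hypotheses of Lemma \ref{unique}. The ray gives (i).

For (iii), no closed path lies within a block or meets the ray. So every nonempty closed path passes through some $\home{i}$ and is a succession of trips. It decomposes into closed paths made of distinct trips, and it suffices to bound one of these. Along it the numbers $\rho(j_k,i_k)>q_k$ are positive, so their product is defined and equals $1$. Hence $\prod q_k<1$. If $K$ is the largest index used, then $\prod q_k$ is an integer multiple of $1/D_K$, and $D_K\le N$. Thus $\prod q_k\le1-1/N$.

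For (ii), first take a succession of trips in $V_N$. Deleting closed subpaths only raises its gain, so we may assume the trips distinct. Its gain is then at most $D_K\le N$, with $K$ as before. Now cut an arbitrary path in $V_N$ at its first and last visits to vertices $\home{i}$. The initial piece meets the release block at most once and does not meet the ray, so its gain is at most $2^N$. The final piece meets each of these two blocks at most once, so its gain is at most $4^N$. The latter bound also covers a path with no such visit. This proves (ii).

Lemma \ref{unique} now gives the unique Nash equilibrium. Let $x_i$ be the move $\In$ at $\home{i}$, and let $P$ be an equilibrium hierarchy. Multiplying \eqref{edge} along trip $k$ gives $\rho_P(\home{j_k},\home{i_k})\ge q_k$. The numbers $2^a3^{-b}$ are dense in $(0,\infty)$, so
\[
\rho_P(\home{j},\home{i})\ge\rho(j,i)\qquad\text{for all } i,j .
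\]
Exchanging $i$ and $j$ and taking reciprocals gives equality. This proves (b).

For (a), code the list of quadruples by a set $O\subseteq\N$, and let the program query $O$. A query is a pair of rules, whose edges are present only when a given counter is in $O$ and not in $O$, respectively. If chance draws an absent edge, the game ends without calling the receiver. The result is a game in the sense of Section \ref{setting}. Neither Lemma \ref{unique} nor the verification above is affected.

Part (c) is proved in Appendix \ref{appA}.
\end{proof}

Placing one point on each level shows that every countable linear order can be forced among the levels. A finite-state game suffices for the order of the rationals. The next result needs only the example of the introduction.

\begin{corollary}[Nonexistence]\label{none}
There is a two-player zero-sum finite-state game in which no equilibrium hierarchy on the sender's strategies is bounded. In particular, no sequential equilibrium is induced by lexicographic probability systems of any ordinal length, or by GSLEU beliefs. If such an equilibrium hierarchy is indexed by all nonempty events of a $\sigma$-algebra, it has uncountably many levels and is not countably additive.
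\end{corollary}

\begin{proof}
Take one control state and one counter, with edges $n\to n+1$ of gain $2$ and $n+1\to n$ of gain $1/3$. Paths in $V_N$ have gain at most $2^N$, and nonempty closed paths have gain at most $2/3$. Lemma \ref{unique} applies and gives
\[
2\le\rho_P(n+1,n)\le3\qquad\text{for all } n .
\]
So all these entries lie on one level, and $\rho_P(n,0)\ge2^n$. The hierarchy is unbounded, which excludes the three models of Section \ref{setting}. Lemma \ref{uncountable} in Appendix \ref{appA} gives the claim on the number of levels.
\end{proof}

The GSLEU model also lets the attitude toward risk vary with the level, but this does not restore existence. Take $\delta=1$, and replace a payoff $u\in[-2,1]$ of the sender by a chance move that makes him the winner with probability $\frac12+\frac u4$ and the loser otherwise. With only two outcomes, ordinally equivalent utility indices agree up to positive affine transformations.

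The zero-sum construction uses the sender's exact indifference between $\In$ and $\Out$. If only the order of the levels is to be forced, no indifference is needed. The next two theorems are proved in Appendix \ref{appB}.

\begin{theorem}[Robustness]\label{robust}
Let $\preceq$ be a decidable complete preorder on $\N$, with strict part $\prec$. There are a two-player finite-state game, moves $x_0,x_1,\dots$ of one player, and $\eta>0$ with the following property. In every game obtained by changing the terminal payoffs by at most $\eta$, every equilibrium hierarchy on that player's strategies is unbounded and satisfies
\[
[x_j]\gg[x_i]\iff i\prec j .
\]
\end{theorem}

For more players we use the labellings of Kreps and Wilson \cite{KW}, with values in a linearly ordered abelian group $\Lambda$. A \emph{$\Lambda$-labelling} of an assessment gives each move $x$ of each player a label $\kappa(x)\ge0$ in $\Lambda$, subject to two conditions. First, $\kappa(x)=0$ exactly when $\sigma(x)>0$. Second, a node has positive belief exactly when the sum of the labels on its path is minimal in its information set.

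In a finite game every consistent assessment has an integer labelling \cite{KW,Streufert}. Trembles proportional to $w(x)\varepsilon^{k(x)}$ give a real labelling, after the least exponent at each information set is subtracted. So Theorem \ref{existence} provides rational labellings in all two-player games. In any game, a consistent assessment has a labelling in some group. Take the multiplicative group of positive sequences, modulo those with a finite positive limit along a fixed free ultrafilter. Call a class positive if its limit is $0$, and label $x$ by the class of $(\sigma^n(x))_n$ for a justifying sequence $\sigma^n$.

\begin{theorem}[Three players]\label{groups}
Let $\Gamma$ be a nontrivial countable linearly ordered abelian group. There is a three-player game such that, whenever one of its sequential equilibria has a $\Lambda$-labelling, $\Gamma$ embeds in $\Lambda$ as an ordered group. If $\Gamma$ has computable addition and a decidable order, the game can be chosen finite-state.
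\end{theorem}

The lexicographically ordered group $\mathbb Z^2$ does not embed in $\mathbb R$. Hence there is a three-player finite-state game in which no sequential equilibrium is a limit of trembles proportional to $w(x)\varepsilon^{k(x)}$ with real exponents.

\section{Conclusion}\label{conclusion}

A model of beliefs that is to support a sequential equilibrium in every two-player game of our class can exclude no countable pattern of relative likelihoods. For finite-state games it can exclude no computable one. This gives a game-theoretic reason for the dense and uncountable hierarchies allowed in \cite{CS}. It also shows that the top events of that model must be given up, since a level may have to carry weights that no probability can represent.

Our constructions rely on correlated private signals. We do not know which hierarchies can be forced when private information is drawn once from a finite set and all actions are observed. Nor do we know whether Theorem \ref{groups} holds on an open set of payoffs.

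\newpage

\appendix

\section{Proofs}\label{appA}

\begin{proof}[Proof of Theorem \ref{existence}]
Existence is standard, and we recall the argument. For $0<\varepsilon<1$, require each action at an information set with $m$ actions to have probability at least $\varepsilon/m$. Treat each information set as a separate agent. The Fan--Glicksberg fixed point theorem gives a profile at which no agent can gain within this restriction. Along a sequence $\varepsilon\to0$, these profiles and their Bayesian beliefs converge. By continuity, no player gains in the limit by changing his action at one information set. For a consistent assessment, the one-shot deviation principle \cite{HJS} extends this to changes at finitely many information sets. Continuity extends it to all changes.

(a)$\Rightarrow$(b). Let $\sigma^n$ justify the assessment. Extend the product measure that $\sigma^n$ defines on $S_i$ to a finitely additive probability $\nu^n$ on all subsets, and well-order $S_i$. For nonempty $A$, let $P^n_A$ be $\nu^n(\cdot\mid A)$ if $\nu^n(A)>0$, and the point mass at the least element of $A$ otherwise. This family satisfies the chain rule. So does its limit $P^i$ along a free ultrafilter.

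Basic events have positive $\nu^n$-probability. By perfect recall, the opponent's own move probabilities cancel from Bayes' rule at her information sets. Thus the families $P^n$ induce $\sigma^n$ and its Bayesian beliefs, and their limits induce the given assessment.

(b)$\Rightarrow$(c). The levels of player $i$'s basic events form a countable linear order, with the level of $S_i$ on top. So we can give each basic event $A$ a rational $K(A)\ge0$, depending only on its level, with $K(S_i)=0$ and
\[
A\gg B\iff K(A)<K(B).
\]
Choose a representative of each level, taking $S_i$ for the top one. Let $W(A)$ be the odds of $A$ against the representative of its level. For a move $x=(I,a)$ put
\[
k(x)=K([x])-K([I]),\qquad w(x)=W([x])/W([I]).
\]
Since $\rho_P([x],[I])=\sigma(x)$, we have $k(x)\ge0$. Equality holds exactly when $\sigma(x)>0$, and then $w(x)=\sigma(x)$. Hence the sum of $w(x)\varepsilon^{k(x)}$ over the moves at $I$ tends to $1$, and the profiles converge to $\sigma$. By telescoping, a basic event $A$ has probability $(1+o(1))W(A)\varepsilon^{K(A)}$. Ratios of these probabilities converge to $\rho_P$, so the Bayesian beliefs converge to the induced ones.

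(c)$\Rightarrow$(a) holds by definition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(c)]
Let $\Sigma_i$ be the algebra generated by the basic events. Each of its elements depends on finitely many information sets, so $\Sigma_i$ can be listed with computable operations and decidable inclusion. A pair of hierarchies indexed by the nonempty events of these algebras is a point of $[0,1]^{\N}$, with coordinates $P^i_A(B)$. Let $\mathcal K$ be the set of equilibrium pairs. It is nonempty by Theorem \ref{existence}.

We claim that $\mathcal K$ is defined by a computable list of weak polynomial inequalities with rational coefficients. This is clear for normalization, additivity and the chain rule. Consistency is automatic by Theorem \ref{existence}. By continuity, optimality at an information set $J$ need only be checked against pure changes at finitely many information sets. For such a change $\sigma'$ the condition is
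\[
\sum_{z\in J}\pi(z)P^i_A([z]_i)\bigl(u(z,\sigma)-u(z,\sigma')\bigr)\ge0 ,
\]
where $u(z,\cdot)$ is the mover's expected payoff from $z$ onward. Truncating play at date $t$ turns the left side into a polynomial. The error is at most a computable rational $\varepsilon_t$ tending to zero, because the game ends at a geometric rate. So the condition holds exactly when each truncated polynomial is at least $-\varepsilon_t$. This proves the claim.

Let $A$ and $B$ be the basic events of two moves in the sequence. By hypothesis,
\[
\theta=\frac{P_{A\cup B}(A)}{P_{A\cup B}(A)+P_{A\cup B}(B)}
\]
takes a single value $\theta^*$ on $\mathcal K$, and this is the number we must compute. For rational $q$, the condition $\theta\le q$ is linear after clearing the denominator. By compactness, $\theta^*>q$ exactly when this condition and finitely many inequalities of the list have no common solution in the cube. Each such finite system is decidable by Tarski's theorem. We can therefore list the rationals below $\theta^*$, and likewise those above it, uniformly in the two moves.
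\end{proof}

\begin{lemma}\label{uncountable}
Let a hierarchy be indexed by all nonempty events of a $\sigma$-algebra. If there are events $A_n$ with $\rho_P(A_{n+1},A_n)\ge2$ for all $n$, then it has uncountably many levels.
\end{lemma}

\begin{proof}
Put $B_n=A_{2n}$ and $C_n=B_n\setminus\bigcup_{m<n}B_m$. Let $\nu$ be the probability conditional on $B_0\cup\dots\cup B_n$. For $m<n$ we have $\nu(B_m)\le4^{m-n}\nu(B_n)$. Hence $\nu(B_n)>0$ and $\nu(C_n)\ge\frac23\nu(B_n)\ge\nu(C_m)$. So the $C_n$ are nonempty and disjoint, and $\rho_P(C_n,C_m)\ge1$ for $m<n$.

For infinite $I\subseteq\N$ put $C_I=\bigcup_{n\in I}C_n$. Every $C_n$ is null conditional on $C_I$, since infinitely many disjoint events are at least as likely. Applying this to $I\cup J$ shows that, if $J\setminus I$ is finite, the level of $C_J$ is not above that of $C_I$.

Next, $I$ has uncountably many infinite subsets $J$ with pairwise finite intersections. The events $C_J$ overlap in null sets, so only countably many have positive probability conditional on $C_I$. Thus $C_I\gg C_J$ for some infinite $J\subseteq I$.

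A countable family of infinite sets that decreases modulo finite sets has an infinite lower bound modulo finite sets. Recursion over the countable ordinals therefore gives an uncountable strictly decreasing sequence of levels.
\end{proof}

\section{Proofs of the Robustness and Three-Player Theorems}\label{appB}

\subsection{Prize Games}

The \emph{prize game} of a counter graph differs from the betting game only in the sender's payoff. Choosing $\In$ costs him $1$, and he receives a prize $M$ if he is at the head and the receiver bets.

The nodes in the sender's information set $v$ are bounded in number. Their chance probabilities, multiplied by their discount factors, have bounded ratios. So each carries at least a share $c>0$ of the total, with $c$ independent of $v$. We fix an integer $M>1/c$. As before, $s_v$ is the probability of $\In$ at $v$. We write $\mu_e^+$ and $\mu_e^-$ for the receiver's beliefs in the head and the tail of $e$.

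\begin{lemma}\label{prize}
In every sequential equilibrium of the prize game, and for every vertex $v$, the following hold.
\begin{enumerate}
\item[(a)] If $s_v>0$, then $s_v\le g_es_{e^-}$ for some edge $e$ into $v$.
\item[(b)] If $s_v<1$, then $\mu_e^+\ge g_e\mu_e^-$ for every edge $e$ into $v$.
\end{enumerate}
Consequently, with an empty maximum read as zero,
\begin{equation}\label{fixed}
s_v=\min\Bigl\{1,\ \max_{e:\,e^+=v}g_es_{e^-}\Bigr\}.
\end{equation}
If terminal payoffs are changed by at most a sufficiently small $\eta$, the same holds with modified gains, which tend uniformly to the original ones as $\eta\to0$.
\end{lemma}

\begin{proof}
If the receiver passes surely at every edge into $v$, then $\In$ is strictly worse than $\Out$. So if $s_v>0$, she bets with positive probability at some such edge $e$. Bayes' rule applies there, and optimality of the bet gives (a).

If $\mu^+_e<g_e\mu^-_e$ at an edge into $v$, she bets surely. Since $cM>1$, $\In$ is then strictly better than $\Out$. This gives (b). Bayes' rule turns (b) into $s_v\ge g_es_{e^-}$, and \eqref{fixed} follows.

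Both comparisons for the sender are strict with a uniform margin, so they survive a small change of payoffs. For the receiver, replace $g_e$ by the ratio of her gain from betting at the tail to her loss from betting at the head.
\end{proof}

The reverse of a rule is again a rule. In the rest of this appendix we describe graphs by their \emph{walks}, which follow edges backward, from head to tail.

\subsection{Proof of Theorem \ref{robust}}

A walk from $\home{j}$ first guesses a number $i$ by counting, and then runs a program. The program stops in a dead end if $j\prec i$. Otherwise it puts $i$ in the first counter and $5^j$ in another, and records in its control state whether $i\prec j$. All counters except the first are then emptied. If $i$ and $j$ are equivalent, the walk goes to $\home{i}$. If $i\prec j$, it first increments the second counter any number $n$ of times and decrements it back to zero, and then goes to $\home{i}$. In the latter case we call the trip \emph{strict}.

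The last $n$ decrements of a strict trip are \emph{large} steps, with gain $12$. All other steps are \emph{small}, with gain $1/3$. We add, on a separate control state, a copy of the graph of Corollary \ref{none}, and take the prize game. Choose $\eta$ so that the modified gains lie in $[8,16]$ for large steps and in $[1/4,1/2]$ for small ones. In the added copy we require them to lie in $[1.9,2.1]$ and $[0.3,0.4]$, respectively. Fix a sequential equilibrium of such a perturbed game.

We first show that $s_v=0$ at every vertex on a walk from some $\home{j}$. Suppose $s_v>0$. Repeated use of Lemma \ref{prize}(a) gives an infinite walk from $v$, every initial segment of which has gain at least $s_v$. Hence the quantity
\[
H=\log_2(1/s_v)+4\,\#\{\text{large steps so far}\}-\#\{\text{small steps so far}\}
\]
is never negative. A trip has only finitely many large steps, so the walk completes infinitely many strict trips.

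Consider a strict trip that starts at $\home{j}$ with value $H$. It takes at least $5^j+n$ small steps before its first large one. So $5^j\le H$ and $n\le H$, and it ends with value at most $H+3n\le4H$. Other trips lower the value. The walk descends in $\preceq$, and does so strictly on each strict trip, so the strict trips have distinct starting points. Among the first $L+1$ of them, one therefore starts at some $j\ge L$. Thus $5^L\le4^LH_0$, where $H_0$ is the value at the start of the first. This is false for large $L$.

Lemma \ref{prize}(b) now applies along all these walks. So for every equilibrium hierarchy, $\rho_P(\home{j},\home{i})$ is at least the gain of any trip from $\home{j}$ to $\home{i}$. It is therefore positive if $i\preceq j$. If $i\prec j$, it is at least a positive constant times $(8/4)^n$ for every $n$, and so is infinite. With $x_i$ the move $\In$ at $\home{i}$, this proves the stated equivalence.

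In the added copy, consider a path that ends at $v$ and has $m$ downward edges. It has at most $v+m$ upward edges, so its gain is at most $2.1^{v}(0.84)^m$. This tends to zero with the length of the path. Lemma \ref{prize}(a) therefore gives $s=0$ on the copy. By part (b), $1.9\le\rho_P(n+1,n)\le10/3$ for all $n$, so the hierarchy is unbounded. \qed

\subsection{Proof of Theorem \ref{groups}}

We treat computable $\Gamma$. The general case follows by letting the programs query an oracle, as in the proof of Theorem \ref{main}(a).

The plan is to make the entry probabilities at certain vertices known functions of a single entry probability $\tau$. This probability can be positive only if an alarm reports that some relation of $\Gamma$ fails. The functions are chosen so that no such report can sustain itself.

\emph{Step 1: the functions.} List the positive elements of $\Gamma$ without repetition as $\gamma_1,\gamma_2,\dots$. For each $N\ge1$ there are positive integers $k_N(\gamma_1),\dots,k_N(\gamma_N)$ that satisfy every relation $\gamma+\gamma'=\gamma''$ holding among the first $N$ elements. Otherwise, by Stiemke's theorem of the alternative, some nonzero nonnegative vector would be a rational combination of these relations. A nonempty sum of positive elements of $\Gamma$ would then vanish.

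Such integers can be found by search. Rescale them so that $k_{N+1}>k_N$ on the first $N$ elements, and put $k_N(\gamma_l)=0$ for $l>N\ge0$. Define
\[
u_0=0,\qquad u_{N+1}=u_N+2\max_l\bigl(k_{N+1}(\gamma_l)-k_N(\gamma_l)\bigr).
\]
Let $f_\gamma$ interpolate linearly between the values $f_\gamma(u_N)=k_N(\gamma)$. It vanishes at $0$, is nondecreasing and unbounded, and has slope at most $1/2$. If $\gamma,\gamma',\gamma+\gamma'$ are among the first $N$ elements, then $f_\gamma+f_{\gamma'}=f_{\gamma+\gamma'}$ on $[u_N,\infty)$.

For $m\ge1$, let $a(\gamma,m)$ be the least integer $u$ with $f_\gamma(u)\ge m$. Thus $a(\gamma,m)\ge2m$. For $\tau\in[0,1]$ put
\[
\varphi_\gamma(\tau)=\sup_{m\ge1}\,2^{-m}\min\{1,2^{a(\gamma,m)}\tau\}.
\]
Then $\varphi_\gamma(0)=0$. For $\tau=2^{-u}$,
\[
-\log_2\varphi_\gamma(\tau)=\min_{m\ge1}\bigl(m+\max\{0,u-a(\gamma,m)\}\bigr).
\]
Each term is at least $f_\gamma(u)-1$, by the slope bound and $f_\gamma(a(\gamma,m))<m+1$. The term with $m=\lfloor f_\gamma(u)\rfloor+1$ is at most $f_\gamma(u)+1$. Therefore, if $\gamma,\gamma',\gamma+\gamma'$ are among the first $N$ elements,
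\begin{equation}\label{eight}
\frac18\le\frac{\varphi_\gamma(\tau)\,\varphi_{\gamma'}(\tau)}{\varphi_{\gamma+\gamma'}(\tau)}\le8\qquad\text{for } 0<\tau\le2^{-u_N}.
\end{equation}

\emph{Step 2: the game.} List the pairs $(\gamma,\gamma')$ of positive elements by $l\in\N$. For pair $l$ take vertices $X_l,Y_l,Z_l,W_l$, with four distinct control states and counters $(l,0,\dots,0)$. Give $X_l,Y_l,Z_l$ the \emph{tags} $\gamma,\gamma',\gamma+\gamma'$, and call $W_l$ an \emph{alarm}. Take one more vertex $T$, with its own control state. Choose computably integers $1\le m_0<m_1<\cdots$ such that the inequalities in \eqref{eight} hold for pair $l$ whenever $0<\tau\le2^{-m_l}$.

A walk from a tagged vertex or from $T$ first counts to some $m\ge1$, in $m$ steps of gain $1/2$. It then takes a branch, on which a program computes a destination $v'$ and a number $a$. The walk counts $a$ down in steps of gain $2$, clears the work counters, and arrives at $v'$. All other gains are $1$. The branches are as follows.
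\begin{enumerate}
\item From a vertex with tag $\gamma$ there are two. On the first, $v'=T$ and $a=a(\gamma,m)$. On the second, $v'$ is the $m$th vertex with tag $\gamma$, and $a=0$.
\item From $T$ there is one. If $m=m_l$, then $v'=W_l$ and $a=0$. For other $m$ the branch is a dead end.
\end{enumerate}
No edge enters an alarm.

We take the prize game of this graph, now with two senders. The second owns the vertices with the control state of the $Y_l$, and the first owns all the others. Only the owner of the selected vertex is called to move.

We also let chance draw two further rules, $+$ and $-$, with $n=(l,0,\dots,0)$ and three equally likely cases. In the \emph{pair} case the senders are called simultaneously, at $X_l$ and $Y_l$. In the \emph{single} case the first is called at $Z_l$, and in the \emph{alarm} case he is called at $W_l$. A called sender learns only his vertex. If all called senders choose $\In$, the receiver moves, knowing $(l,\pm)$ but not the case. Passing pays her zero, and betting pays
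\[
\begin{array}{c|ccc}
 & \text{pair} & \text{single} & \text{alarm}\\ \hline
(l,+) & 1 & -8 & -1\\
(l,-) & -8 & 1 & -1
\end{array}
\]
Choosing $\In$ still costs $1$. Under the new rules, the prize is paid only after a bet in the alarm case. The same clocks implement this as a finite-state game, and we choose $M$ as before.

Fix a sequential equilibrium. The proof of Lemma \ref{prize} applies to every vertex other than the alarms. For an alarm it gives two facts. If $s_{W_l}>0$, then a bet is optimal at $(l,+)$ or at $(l,-)$, so
\begin{equation}\label{alarm}
s_{X_l}s_{Y_l}>8s_{Z_l}\qquad\text{or}\qquad s_{Z_l}>8s_{X_l}s_{Y_l}.
\end{equation}
If $s_{W_l}<1$, then passing is optimal at both.

\emph{Step 3: no entry on the walks.} Put $\tau=s_T$. By \eqref{fixed}, the entry probability at the start of a branch with destination $v'$ is $\min\{1,2^as_{v'}\}$. Applying \eqref{fixed} along the counting steps gives, for $v$ with tag $\gamma$,
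\[
s_v=\max\Bigl\{\varphi_\gamma(\tau),\ \sup_{m\ge1}2^{-m}s_{v_m}\Bigr\},\qquad \tau=\sup_l2^{-m_l}s_{W_l},
\]
where $v_m$ is the $m$th vertex with tag $\gamma$. The supremum $s^*$ of $s$ over the vertices with tag $\gamma$ satisfies $s^*\le\max\{\varphi_\gamma(\tau),s^*/2\}$. Hence $s_v=\varphi_\gamma(\tau)$ for all of them.

Suppose $\tau>0$. The supremum that gives $\tau$ is then attained at some $l$, so $s_{W_l}>0$ and $\tau\le2^{-m_l}$. Now \eqref{alarm} contradicts \eqref{eight}. Thus $\tau=0$. It follows that $s$ vanishes at the alarms, at the tagged vertices, and along all the walks described in Step 2. So Lemma \ref{prize}(b) holds along these walks, and passing is optimal at every $(l,\pm)$.

\emph{Step 4: the embedding.} Let $\kappa$ be a $\Lambda$-labelling of the equilibrium, and write $\kappa(v)$ for the label of $\In$ at $v$. On each edge $e$ of the walks the head has positive belief, so $\kappa(e^+)\le\kappa(e^-)$. By the second branches, all vertices with tag $\gamma$ have a common label $\kappa(\gamma)$. It is positive, since $\In$ is not played. The other branches give
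\[
\kappa(\gamma)\le\kappa(T)\le\kappa(W_l)\qquad\text{for all }\gamma>0\text{ and all }l.
\]

The first inequality is strict. Otherwise fix $v$ with tag $\gamma$. The labels are constant along each walk from $v$ to $T$ through a first branch, so both nodes of each of its edges have positive belief. Along a justifying sequence, the ratio of the entry probabilities at $v$ and $T$ then converges to the finite product of the ratios $\mu_e^+/\mu_e^-$ on that walk. By Lemma \ref{prize}(b), this one limit is at least $2^{a(\gamma,m)-m}\ge2^m$ for every $m$, which is impossible.

At $(l,\pm)$ the alarm node therefore has a larger label than the single node, and has belief zero. Since passing is optimal at $(l,+)$, the single node has positive belief there. So $\kappa(\gamma+\gamma')\le\kappa(\gamma)+\kappa(\gamma')$. Since passing is optimal at $(l,-)$, the pair node has positive belief there, which gives the reverse inequality.

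Thus $\kappa$ is additive on the positive elements of $\Gamma$ and takes positive values. Setting $\kappa(0)=0$ and $\kappa(-\gamma)=-\kappa(\gamma)$ extends it to an embedding of ordered groups. \qed

\end{document}
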